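# SHARP LOWER BOUNDS FOR CONVEX MAJORANT APPROACHES TO BILEVEL TRAINING OF SPARSE SIGMOID NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui and Chen tune group sparse neural networks by replacing the lower level objective with a convex majorant whose point of contact is an upper level variable. This paper bounds what can be gained from better majorants and from $K$ successive ones. We treat scalar-output sigmoid networks of any depth with $q$ parameters, $r$ hyperparameters and $N$ training samples. Our assumptions hold if $5r\le N<q-r$ and all input and hidden widths are at least $2d$, where $d=\lceil q/N\rceil$. For almost all data, $K$ arbitrary convex majorant steps move a generic interpolating network by $O(K\|\lambda\|^{1/(2d)})$, where $\lambda$ is the hyperparameter. Yet a fixed ball around this network contains no lower level stationary point for any $\lambda\ne0$. For every architecture covered, the exponent $1/(2d)$ is attained on a nonempty open set of data. For two-layer networks, we deduce a gap in optimal values that no choice of majorants closes with bounded $K$. The proofs determine how closely a line can touch the set of interpolating networks.

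**Key words.** Bilevel optimization, convex majorant, sparse neural network, lower bound, order of contact

**AMS subject classifications.** 90C26, 90C60, 68T07

## 1. Introduction.

This paper concerns hyperparameter selection for the network
$$f(u;x)=W_L\sigma(\cdots\sigma(W_1x+b^1)\cdots)+b^L,\qquad \sigma(t)=1/(1+e^{-t}),$$
where $L\ge2$, $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$, $n_0=n$ and $n_L=1$. The vector $u\in\mathbb R^q$ collects all weights and biases. Given training data $(X^i,Y^i)$, $i=1,\dots,N$, let
$$H(u)=\frac1N\sum_{i=1}^N(f(u;X^i)-Y^i)^2,\qquad Q(u;\lambda)=\sum_{\ell=1}^L\sum_{k=1}^{n_{\ell-1}}\alpha^\ell_k\|(W_\ell)_{\cdot k}\|,$$
where $\lambda=(\alpha_k^\ell)\in\mathbb R^r_+$ and $r=n_0+\dots+n_{L-1}$. Let $F$ be the mean squared error on $N_{va}$ validation samples. The bilevel problem is
$$\min_{\lambda,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ u\in S(\lambda),\tag{1.1}$$
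where $S(\lambda)$ denotes the set of global solutions of
$$\min_u\ \Psi(u;\lambda):=H(u)+Q(u;\lambda)\qquad\text{s.t.}\quad u\in\Omega.\tag{1.2}$$
We take $\Omega=[-20,20]^q$, as in the experiments of Cui and Chen [5].

In [5], $\Psi$ is replaced by
$$H(z)+\nabla H(z)^\top(u-z)+\frac\gamma2\|u-z\|^2+Q(u;\lambda),\tag{1.3}$$
where $\gamma$ bounds $\|\nabla^2H\|$ on $\Omega$ and the upper level chooses $z$. A global solution of the resulting problem solves (1.1) if it is feasible for (1.1) [5, Theorem 2.2]. It is natural to ask whether tighter majorants, or several in succession, can make this hypothesis unnecessary. For a convex lower level they can, since the objective is its own majorant.

We allow every choice. Call $u\in\Omega$ a *majorant step* from $z\in\Omega$ if some convex $G:\Omega\to\mathbb R$ satisfies
$$G\ge\Psi(\cdot;\lambda)\ \text{on }\Omega,\qquad G(z)=\Psi(z;\lambda),\qquad G(u)\le G(z).$$
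A *$K$-step scheme* assigns to each $(\lambda,z)$ a sequence $z=z^0,z^1,\dots,z^K=:T_K(\lambda,z)$ of successive majorant steps. The majorants may depend on all the data and on earlier iterates, and this dependence need not be continuous or computable. A scheme defines the problem
$$\inf_{\lambda,z,u}\ F(u)\qquad\text{s.t.}\quad\lambda\ge0,\ z\in\Omega,\ u=T_K(\lambda,z).\tag{1.4}$$
The model of [5] is the case $K=1$ with (1.3) minimized exactly.

The initial point of a lower level method also serves as an upper level variable in [10]. Bolte, Le, Pauwels and Vaiter [2, Proposition 5.2] showed that, for unconstrained gradient steps, this essentially erases the lower level constraint. Their result relies on the invertibility of such steps, which general majorant steps lack. Boursier, Pesme and Dragomir [3] showed that gradient flow with weight decay $\lambda$ drifts along the interpolation manifold (see [4]) on the time scale $1/\lambda$. Both results concern a particular method.

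The idea of bounding a whole class of methods by counting the segments of a descent path is taken from Jarre [7], who obtained an exponential bound for Nesterov's Chebyshev–Rosenbrock polynomial. In the opposite direction, suitable minimizers of wide ReLU networks are joined by low-loss paths with a bounded number of segments [8, 9]. We know of no earlier bound for arbitrary convex majorants on generic network data.

The following is assumed throughout.

ASSUMPTION 1.1. *With $d:=\lceil q/N\rceil$, we have $5r-3n\le N<q-r$ and $n_\ell\ge2d$ for $\ell=0,\dots,L-1$.*

Thus there are more samples than neurons but fewer than parameters, and $d\ge2$. The dimensions of test problems D1–D8 in [5] satisfy the assumption, although the inputs used there are not generic.

Our contributions are as follows.

(i) For almost all training data, we prove that a generic interpolating network $u^*$ in the interior of $\Omega$ satisfies
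$$\|T_K(\lambda,u^*)-u^*\|\le CK\|\lambda\|^{1/(2d)}$$
for every scheme, with $C$ depending on $u^*$ and the data. A fixed ball around $u^*$ misses $S(\lambda)$ for all $\lambda\neq0$. Hence every scheme needs at least of order $\|\lambda\|^{-1/(2d)}$ steps to exclude this ball (Theorem 4.2 and Corollary 4.3).

(ii) Along any given ray of hyperparameters, we show that $O(\|\lambda\|^{-1/(2d)})$ strongly convex majorants exclude such a ball, for a nonempty open set of $(u^*,X)$ (Theorem 5.1). The majorant (1.3) with fixed $\gamma$ needs at least of order $\|\lambda\|^{-1}$ steps. So the exponent can be improved to $1/(2d)$, and generically no further.

(iii) For $L=2$ and any fixed $K$, we give instances where the value of (1.1) stays above a positive constant while that of (1.4) is arbitrarily small, uniformly over all schemes (Theorem 4.4).

Section 2 relates majorant steps to line segments. Section 3 determines the order of contact of lines with the interpolation manifold. Section 4 proves the lower bounds, Section 5 constructs the matching majorants, and Section 6 concludes. Two auxiliary lemmas are in the Appendix.

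**Notation:** $B(u,\delta)$ is a closed Euclidean ball, $[z,u]$ is a segment, and $J$ denotes a Jacobian. We write $X=(X^1,\dots,X^N)$ and $\rho(u)=N^{-1/2}(f(u;X^i)-Y^i)_{i=1}^N$, so that $H=\|\rho\|^2$. Dimensions of complex constructible sets are complex dimensions, and the empty set has infinite codimension.

## 2. Relationship between majorant steps and line segments.

The first lemma restricts where a scheme can go.

LEMMA 2.1. *Let $z^0,\dots,z^K$ be successive majorant steps.*

*(i) We have $H\le\Psi(z^0;\lambda)$ on every segment $[z^{\nu},z^{\nu+1}]$.*

*(ii) If every step minimizes (1.3) over $\Omega$, then $\|z^K-z^0\|^2\le2K\Psi(z^0;\lambda)/\gamma$.*

*Proof.* On $[z^\nu,z^{\nu+1}]$, convexity gives $H\le\Psi\le G\le G(z^\nu)=\Psi(z^\nu;\lambda)$. Induction proves (i). In (ii), strong convexity gives
$$\Psi(z^{\nu+1};\lambda)+\tfrac\gamma2\|z^{\nu+1}-z^\nu\|^2\le\Psi(z^\nu;\lambda).$$
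Sum over $\nu$ and apply the Cauchy–Schwarz inequality. ∎

The next lemma is a partial converse. Like (1.3), its majorant leaves $Q$ unchanged.

LEMMA 2.2. *Let $z,z+D\in\Omega$ and $\Delta>0$. Suppose that, for $t\in[0,1]$,*
$$H(z+tD)\le H(z)+t\Delta,\qquad \frac{\mathrm d}{\mathrm dt}Q(z+tD;\lambda)\le-2\Delta.$$
*Then there is a strongly convex $\hat H\ge H$ on $\Omega$ with $\hat H(z)=H(z)$ such that $z+D$ is the unique minimizer of $\hat H+Q(\cdot;\lambda)$ over $\Omega$.*

*Proof.* Define
$$\hat H(u)=H(z)+\frac{\Delta}{\|D\|^2}\Big(D^\top(u-z)+\frac12\|u-z\|^2\Big)+A\operatorname{dist}(u,[z,z+D]).$$
Here $A$ exceeds the sum of the Lipschitz constants on $\Omega$ of $H$, $Q$ and the quadratic part. On the segment, $\hat H(z+tD)=H(z)+\Delta(t+t^2/2)\ge H(z+tD)$. Comparing any point with its projection onto the segment shows that $\hat H\ge H$ on $\Omega$ and that $\hat H+Q$ is minimized on the segment. There its derivative in $t$ is at most $\Delta(t-1)$. ∎

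## 3. Order of contact of lines with the interpolation manifold.

For a direction $v\in\mathbb R^q$, let $f^{(m)}(u,v;x)$ be the $m$th derivative of $t\mapsto f(u+tv;x)$ at $0$. We study the system
$$f^{(m)}(u,v;X^i)=0,\qquad m=1,\dots,j,\quad i=1,\dots,N.\tag{3.1}$$
It has $jN$ homogeneous equations in $q$ unknowns. Counting suggests that nonzero solutions exist for $j=d-1$ but not for $j=d$. The count needs proof, since the equations have a special form, their coefficients are not independent, and we need real solutions.

DEFINITION 3.1. *The pair $(u,X)$ is regular if*

*(R1) for $j=d$, the only real solution of (3.1) is $v=0$;*

*(R2) all weight columns are nonzero, and the $r$ gradients of their norms together with the vectors $\nabla_uf(u;X^i)$ are linearly independent.*

Both conditions are open.

### 3.1. Algebraic model of system (3.1).

We first treat the input and the hidden activations as independent complex variables $\xi=(y^0,\dots,y^{L-1})\in\mathbb C^r$. Write $v=(\dot W_\ell,\dot b^\ell)_\ell$ and $W_L=(a_k)_k$. The first derivatives of the pre-activations $p^\ell=W_\ell y^{\ell-1}+b^\ell$ are given by $s^0=0$ and
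$$s^\ell=W_\ell\operatorname{diag}\big(y_k^{\ell-1}(1-y_k^{\ell-1})\big)s^{\ell-1}+\dot W_\ell y^{\ell-1}+\dot b^\ell.\tag{3.2}$$
Let $c_m(u,v,\xi)$ be the polynomial obtained by differentiating $p^L$ formally $m$ times with the rules
$$u'=v,\qquad v'=0,\qquad (y^0)'=0,\qquad (y^\ell_k)'=y_k^\ell(1-y_k^\ell)s_k^\ell.$$
It is homogeneous of degree $m$ in $v$. It equals $f^{(m)}(u,v;x)$ when $\xi$ is the true vector $\xi(u,x)$ of input and activations.

Let $\mathcal U\subset\mathbb C^q$ be the set where all minors of all $W_\ell$ are nonzero. Fix $u\in\mathcal U$, $v$ and $\bar\xi=(y^0,\dots,y^{L-2})$. This fixes $s=s^{L-1}$. As a polynomial in $y=y^{L-1}$, $c_m$ has degree at most $m+1$, and its part of that degree is
$$(-1)^mm!\sum_ka_ks_k^my_k^{m+1}=(-1)^mm!\sum_{k:\,s_k\ne0}\frac{a_k}{s_k}(s_ky_k)^{m+1}.\tag{3.3}$$

The zero set of a polynomial system has dimension at most that of the zero set of its leading forms. (Intersect its projective closure with the hyperplane at infinity.) Let $e_\ell$ be the number of nonzero entries of $s^\ell$. Lemma 7.1(i) then gives
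$$\operatorname{codim}\{y^{L-1}:c_1=\dots=c_j=0\}\ge\min\{j,\lceil e_{L-1}/2\rceil\}.\tag{3.4}$$

Define
$$V_j(u,v)=\{\xi:c_1=\dots=c_j=0\},\qquad E_j(u,v)=\{\xi\in V_j(u,v):e_{L-1}\le2j-2\}.$$
By (3.4), $V_j\setminus E_j$ has codimension at least $j$. We now show that $E_j$ can be large only for directions of low rank.

LEMMA 3.2. *Let $u\in\mathcal U$, $v\ne0$ and $1\le j\le d$. If $\kappa:=\operatorname{codim}E_j(u,v)<d$, then $\kappa\ge1$ and $\operatorname{rank}\dot W_\ell\le2\kappa$ for all $\ell<L$.*

*Proof.* Partition $E_j$ according to the supports $A_\ell$ of $s^\ell$, $\ell<L$, and take a piece of codimension $\kappa$. Fix $y^0,\dots,y^{\ell-2}$ as in some point of this piece. Then $y^{\ell-1}$ must solve $s_k^\ell=0$ for $k\notin A_\ell$ when $\ell<L$, and $c_1=\dots=c_j=0$ when $\ell=L$. Let $\kappa_\ell$ be the least codimension of this solution set over all points of the piece. Adding fiber dimensions gives $\sum_\ell\kappa_\ell\le\kappa$.

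By (3.4), $e_{L-1}\le2\kappa_L$. For $\ell<L$, we claim that
$$\kappa_\ell\ge\min\{n_\ell-e_\ell,\ e_{\ell-1}\},\qquad\kappa_\ell\ge\operatorname{rank}\dot W_\ell-e_\ell-e_{\ell-1}.\tag{3.5}$$
By (3.2), the quadratic parts of the $n_\ell-e_\ell$ equations are linear forms in the $e_{\ell-1}$ squares $(y_k^{\ell-1})^2$, $k\in A_{\ell-1}$. These forms have maximal rank because $u\in\mathcal U$, which proves the first inequality. For the second, fix the coordinates in $A_{\ell-1}$. The equations become affine, with matrix obtained from $\dot W_\ell$ by deleting $e_\ell$ rows and $e_{\ell-1}$ columns.

If $e_\ell\le2\kappa_{\ell+1}$, then $n_\ell-e_\ell\ge2d-2\kappa_{\ell+1}>\kappa_\ell$, so (3.5) forces $e_{\ell-1}\le\kappa_\ell$. By downward induction, $e_\ell\le2\kappa_{\ell+1}$ and $e_{\ell-1}\le\kappa_\ell$ for all $\ell<L$. Hence
$$\operatorname{rank}\dot W_\ell\le2\kappa_\ell+2\kappa_{\ell+1}\le2\kappa.$$

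If $\kappa=0$, then $s^\ell=0$ and $\dot W_\ell=0$ for $\ell<L$, and therefore $\dot b^\ell=0$. Moreover, $c_1=\dot W_Ly^{L-1}+\dot b^L$ vanishes identically. Thus $v=0$, a contradiction. ∎

Let
$$I_j=\{(u,v,\xi_1,\dots,\xi_N):u\in\mathcal U,\ \xi_i\in V_j(u,v)\text{ for all }i\}.$$
Call $(u,v)$ *degenerate* for $j$ if $v=0$ or $\operatorname{codim}E_j(u,v)<d$.

LEMMA 3.3. *For $j\in\{d-1,d\}$, the part of $I_j$ over degenerate pairs has dimension at most $q+Nr$.*

*Proof.* This is clear for $v=0$. Consider the pairs with $\operatorname{codim}E_j=\kappa$, where $1\le\kappa\le d-1$. Since $\kappa\le j$, they satisfy $\operatorname{codim}V_j\ge\kappa$. By Lemma 3.2, $v$ lies in a set of dimension at most
$$2\kappa\sum_{\ell=1}^{L-1}(n_\ell+n_{\ell-1})+(r-n)+n_{L-1}+1\le\kappa(5r-3n)\le\kappa N.$$
These pairs therefore contribute dimension at most $q+\kappa N+N(r-\kappa)$. ∎

THEOREM 3.4. *All pairs $(u,X)$ outside the zero set of a nonzero real analytic function are regular. The same holds for (R2) with $N+1$ inputs.*

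*Proof.* The part of $I_d$ over nondegenerate pairs has dimension at most $2q+N(r-d)\le q+Nr$. With Lemma 3.3, this gives $\dim I_d\le q+Nr$. The equations are homogeneous in $v$, so the projection of $I_d\cap\{v\ne0\}$ that forgets $v$ has dimension less than $q+Nr$. Thus a nonzero polynomial in $(u,\xi_1,\dots,\xi_N)$ vanishes on this projection and wherever $u\notin\mathcal U$. By Lemma 7.2(iii), it remains nonzero after substituting $\xi_i=\xi(u,X^i)$. Condition (R1) holds wherever it does not vanish.

For (R2), fix $u\in\mathcal U$. Lemma 3.2 and (3.4) with $j=1$ show that $c_1(u,v,\cdot)\not\equiv0$ for $v\ne0$. Hence the vectors $\nabla_vc_1$ span $\mathbb C^q$ as $\xi$ varies. Start with the $r$ independent vectors obtained from $u$ by keeping one weight column and setting all other entries to zero. For real $u$, these are positive multiples of the gradients of the column norms. Since $r+N+1\le q$, we can add $N+1$ vectors $\nabla_vc_1$ while preserving independence. So a maximal minor is a nonzero polynomial, and Lemma 7.2(iii) applies again. ∎

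### 3.2. Real solutions of system (3.1).

In this subsection, $j=d-1$ and $d_I:=2q+N(r-j)$. Since $jN<q$, we have $d_I>q+Nr$.

PROPOSITION 3.5. *The variety $I_j$ is irreducible of dimension $d_I$.*

*Proof.* Call a base point $(u,v,\bar\xi_1,\dots,\bar\xi_N)$ with $u\in\mathcal U$ *good* if, for every sample, all $s_k^{L-1}$ are nonzero and no nonempty subsum of the numbers $a_k/s_k^{L-1}$ vanishes. This is a Zariski open condition. It holds when $\dot b^{L-1}=W_L^\top$ and all other blocks of $v$ vanish.

Fix a good base point and one sample, and put $h=n_{L-1}$. Homogenize $c_1,\dots,c_j$ in $y^{L-1}$ to obtain a zero set $Z\subset\mathbb P^h$. By (3.3) and Lemma 7.1(ii), its part $Z_\infty$ at infinity is a smooth complete intersection of dimension $h-j-1\ge1$. It is connected [6, Exercise III.5.5], hence irreducible. Every component of $Z$ has dimension at least $h-j$ and therefore contains $Z_\infty$. The Jacobian has rank $j$ along $Z_\infty$, so $Z$ is smooth there and has only one component. Consequently, the fiber of $I_j$ over each good base point is irreducible of dimension $N(h-j)$, and the part of $I_j$ over good base points has dimension $d_I$.

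The rest of $I_j$ is covered by three sets of dimension less than $d_I$:

- Points over degenerate pairs. Here Lemma 3.3 applies.
- Points over nondegenerate pairs with some $\xi_i\in E_j$. This sample contributes codimension at least $j+1$, and each other sample at least $j$.
- Points over bad base points with no $\xi_i\in E_j$. The base contributes codimension at least one, and the fibers at least $Nj$ by (3.4).

Since $I_j$ is defined by $Nj$ equations, each component has dimension at least $d_I$. It must therefore dominate the set of good base points and contain the whole fiber over a general one. Only one component can do so. ∎

THEOREM 3.6. *Let $\bar\lambda\in\mathbb R^r_+\setminus\{0\}$. There are a nonempty open set $\mathcal O\subset\operatorname{int}\Omega\times\mathbb R^{Nn}$ and a continuous map $v:\mathcal O\to\mathbb R^q$ with the following properties. On $\mathcal O$, all weight columns are nonzero, $v(u,X)$ solves (3.1) with $j=d-1$, and $\nabla Q(u;\bar\lambda)^\top v(u,X)<0$.*

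*Proof.* We construct a real family of solutions, show that it is Zariski dense in $I_j$, and deduce that it contains a solution that persists under perturbation.

*Step 1.* Let $\varphi$ be the $(L-1)$-fold composition of $\sigma$. It is analytic and not a polynomial, so some $t_0$ satisfies $\varphi^{(m)}(t_0)\ne0$ for $m=1,\dots,j+1$. Define $u^0$ by zero biases, $W_\ell=\left(\begin{smallmatrix}\mathrm{Id}_j&0\\0&0\end{smallmatrix}\right)$ for $\ell<L$, and
$$a_k=2^{-j}(-1)^{k-1}\binom jk\frac1k\quad(k\le j),\qquad a_k=0\quad(k>j).$$
Then $\sum_ka_kk^m$ equals $2^{-j}$ for $m=1$ and $0$ for $2\le m\le j$.

Let $x^0$ have its first $j$ entries equal to $t_0$ and the others zero. Let $v^0$ have entries $\dot b^1_k=k$ for $k\le j$ and $\dot b^L=-2^{-j}\varphi'(t_0)$, and the others zero. Then $f^{(m)}(u^0,v^0;x^0)=0$ for $m\le j$. At this point, for $m,k\le j$,
$$\frac{\partial f^{(m)}}{\partial x_k}=a_k\varphi^{(m+1)}(t_0)k^m,\qquad\frac{\partial f^{(m)}}{\partial s_k^1}=ma_k\varphi^{(m)}(t_0)k^{m-1}.\tag{3.6}$$
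Here we use that $f^{(m)}$ depends on $x$ and the first layer only through $(p^1,s^1)$. Both matrices in (3.6) are rescaled Vandermonde matrices, hence nonsingular.

By the implicit function theorem, the nearby solutions form an analytic graph over a box, giving $x_1,\dots,x_j$ in terms of $(u,v,x_{j+1},\dots,x_n)$. Shrink the box so that both matrices remain nonsingular and $u\in\operatorname{int}\Omega$. Let $\mathcal N$ consist of the $(u,v,X)$ for which every $(u,v,X^i)$ lies on this graph. It is an analytic graph over a box of dimension $2q+N(n-j)$.

*Step 2.* Suppose that $\sum_ig_i(u,X^i)$ is constant on $\mathcal N$, where each $g_i$ is a rational linear combination of hidden pre-activations. Regard $g_i$ as a function of $p^1$ and the parameters of layers $2,\dots,L$.

Fix $i$. Since $n>j$, for any $(u,v)$ near $(u^0,v^0)$ there is a point of $\mathcal N$ at which $X^i$ is the only input with nonzero last coordinate. Varying the last columns of $W_1$ and $\dot W_1$ then moves $(p^1,s^1)$ freely for sample $i$ and affects no other sample. By the second matrix in (3.6), every small change of $p^1$ can be compensated by a change of $s^1$ so as to stay in $\mathcal N$. Thus $g_i$ is locally constant in $p^1$, for an open set of the other parameters. By analyticity, $g_i$ does not depend on $x$, and Lemma 7.2(ii) shows that its coefficients vanish.

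By Lemma 7.2(i), the lift of $\mathcal N$ has Zariski closure of dimension at least $2q+N(n-j)+N(r-n)=d_I$. Points with $u\in\mathcal U$ are dense in $\mathcal N$, so by Proposition 3.5 their lifts are Zariski dense in $I_j$.

*Step 3.* At these lifts, the differentials of the $Nj$ defining polynomials are independent, by the first matrix in (3.6) and the chain rule. So they are independent at a general point of $I_j$. The projection $I_j\to\mathcal U\times\mathbb C^{Nr}$ is onto, since $v=0$ is always a solution. By generic smoothness [6, Lemma III.10.5], its differential is onto at a general point. Together these facts imply that the Jacobian of the equations with respect to $v$ has rank $Nj$ at a general point of $I_j$.

By Step 2, some maximal minor of this Jacobian is a nonzero analytic function on $\mathcal N$. Since $u,v$ are free coordinates on $\mathcal N$, we can choose a point where this minor, all weight columns and $\nabla Q(u;\bar\lambda)^\top v$ are nonzero. The implicit function theorem gives $v(u,X)$ near this point. Replace $v$ by $-v$ if necessary. ∎

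*Remark 3.7.* For $d=2$, we may take $\mathcal O$ to be the set of all regular pairs with $u\in\operatorname{int}\Omega$. By (R2), the projection of $-\nabla Q(u;\bar\lambda)$ onto $\ker J\rho(u)$ is a suitable $v$.

## 4. Lower bounds for problem (1.4).

We first turn (R1) into a bound for polygonal paths.

LEMMA 4.1. *Let $(u^*,X)$ be regular, $u^*\in\Omega$ and $Y^i=f(u^*;X^i)$. There is $C>0$ such that, for all $\eta\ge0$, every path of $K$ segments in $\Omega\cap\{H\le\eta\}$ starting at $u^*$ ends within distance $CK\eta^{1/(2d)}$ of $u^*$.*

*Proof.* By (R1) and compactness, there is $\delta>0$ such that the largest norm among the first $d$ derivatives of $\tau\mapsto\rho(z+\tau v)$ at $0$ is bounded away from zero for $z\in B(u^*,\delta)$ and $\|v\|=1$. Taylor's formula and the equivalence of norms on polynomials of degree at most $d$ give constants $C_1,C_2>0$ with
$$\max_{0\le\tau\le t}\|\rho(z+\tau v)\|\ge C_1t^d-C_2t^{d+1},\qquad0\le t\le1.$$
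The left side is nondecreasing in $t$. It is therefore at least $(t/C_3)^d$ for some $C_3>0$ and all $t\le\operatorname{diam}\Omega$.

Hence each segment of the path that starts in $B(u^*,\delta)$ has length at most $C_3\eta^{1/(2d)}$. If $C_3K\eta^{1/(2d)}\le\delta$, induction shows that all segments start there, and the bound follows. Otherwise it holds with $C=C_3\operatorname{diam}\Omega/\delta$. ∎

THEOREM 4.2. *Let $(u^*,X)$ be regular, $u^*\in\operatorname{int}\Omega$ and $Y^i=f(u^*;X^i)$. There are $C,\delta>0$ such that the following statements hold.*

*(i) For every $\lambda\in\mathbb R^r_+\setminus\{0\}$, the ball $B(u^*,\delta)$ contains no stationary point of (1.2).*

*(ii) For every $K$, every $K$-step scheme and every $\lambda\ge0$,*
$$\|T_K(\lambda,u^*)-u^*\|\le CK\|\lambda\|^{1/(2d)}.\tag{4.1}$$

*Proof.* (i) Choose a ball in $\operatorname{int}\Omega$ on which (R2) holds. There $\nabla\Psi$ is a combination of the vectors in (R2), whose coefficients are the entries of $\lambda$ and positive multiples of the residuals. It can vanish only if $\lambda=0$.

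(ii) We have $\Psi(u^*;\lambda)=Q(u^*;\lambda)\le\|u^*\|\|\lambda\|$. Apply Lemmas 2.1(i) and 4.1. ∎

With too few steps, the upper level can thus choose almost freely among interpolating networks, regardless of the sparse regularizer.

COROLLARY 4.3. *For almost all $(X,Y)$, Theorem 4.2 applies to every $u^*$ in a relatively open dense subset of $M=\{u\in\operatorname{int}\Omega:H(u)=0\}$. For such data, any validation set and any schemes with $K(\lambda)=o(\|\lambda\|^{-1/(2d)})$,*
$$\limsup_{\lambda\to0,\ \lambda\ne0}\ \inf_{z\in\Omega}F(T_{K(\lambda)}(\lambda,z))\le\inf_MF.$$

*Proof.* By Theorem 3.4, for almost all $X$ the nonregular $u$ form a null set. By Sard's theorem and the coarea formula, for almost all $Y$ the set $M$ is empty or a $(q-N)$-dimensional manifold that meets this null set in $(q-N)$-dimensional measure zero. This proves density. Now take $z=u^*$ for each regular $u^*\in M$, and use (4.1) and the continuity of $F$. ∎

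Since $S(0)\supset M$, a gap for (1.1) requires either excluding $\lambda=0$ or altering the training set. We treat both cases.

THEOREM 4.4. *Let $L=2$ and $N_{va}\ge q+1$. For almost all $u^*\in\operatorname{int}\Omega$, inputs $X^0,\dots,X^N$ and validation inputs, with validation labels given by $f(u^*;\cdot)$, there are $\eta,C>0$ such that the following hold for every $K$ and every $K$-step scheme.*

*(i) Train on $(X^i,f(u^*;X^i))$, $i=1,\dots,N$. For every $\lambda\in\mathbb R^r_+\setminus\{0\}$,*
$$\min_{u\in S(\lambda)}F(u)\ge\eta,\qquad\inf_{z\in\Omega}F(T_K(\lambda,z))\le CK^2\|\lambda\|^{1/d}.$$

*(ii) Train on $R$ copies of each of these pairs and on the single pair $(X^0,f(u^*;X^0)+1)$. For every integer $R\ge1$, the value of (1.1) is at least $\eta$, and the value of (1.4) is at most $CK^2R^{-1/d}$.*

*Proof.* We first identify the zeros of $F$, using the dimension argument of Sontag [11]. Put $g(u,x)=f(u;x)-f(u^*;x)$. If $g(u,\cdot)\not\equiv0$ and $g(u,x)=0$, then some derivative $\partial_x^\beta g$, possibly $g$ itself, vanishes at $(u,x)$ while its $x$-gradient does not. Consider the tuples of $u$ and validation inputs with $F(u)=0$ and $g(u,\cdot)\not\equiv0$. They lie in countably many manifolds of dimension $q+N_{va}(n-1)<N_{va}n$. So for almost all validation inputs, $F(u)=0$ implies $f(u;\cdot)=f(u^*;\cdot)$.

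Sussmann [12] proved the following for tanh networks with one hidden layer. If all output weights are nonzero, and the pre-activations are nonconstant and pairwise distinct up to sign, then any network of the same width computing the same function differs only by permutations and sign flips of neurons. Since $\sigma(t)=(1+\tanh(t/2))/2$, this applies to almost all $u^*$. The symmetries form a finite group of invertible linear maps of $u$. By Theorem 3.4, for almost all choices every image of $u^*$ avoids $\partial\Omega$ and satisfies (R2) for $X^0,\dots,X^N$, and $(u^*,X)$ is regular.

The finitely many zeros of $F$ in $\Omega$ therefore have an open neighborhood $U\subset\operatorname{int}\Omega$ on which (R2) holds for these $N+1$ inputs and $f(u;X^0)\ne f(u^*;X^0)+1$. At a stationary point in $U$, both $\lambda$ and all training residuals must vanish. This is impossible in either case. Both lower bounds follow with $\eta=\min_{\Omega\setminus U}F>0$.

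Since $F(u)=O(\|u-u^*\|^2)$ on $\Omega$, (4.1) gives the upper bound in (i). In (ii), take $\lambda=0$ and $z=u^*$, and let $H$ still denote the loss in (i). The new training loss equals $1/(RN+1)$ at $u^*$ and is everywhere at least $RNH/(RN+1)$. By Lemma 2.1(i), the path of the scheme lies in $\{H\le1/(RN)\}$. Lemma 4.1 completes the proof. ∎

## 5. Convex majorants attaining the lower bound.

By Lemma 2.1(ii), the majorant (1.3) with fixed $\gamma$ needs at least of order $\|\lambda\|^{-1}$ steps to leave a fixed ball around $u^*$. Faster steps follow the direction of Theorem 3.6 while crossing the interpolation manifold from side to side. Part of each decrease in $Q$ is spent on increasing $H$, which permits a longer next step.

THEOREM 5.1. *Let $\bar\lambda$ and $\mathcal O$ be as in Theorem 3.6 or Remark 3.7. Let $(u^*,X)\in\mathcal O$ and $Y^i=f(u^*;X^i)$. There are $C,\delta,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $K\ge C\epsilon^{-1/(2d)}$, some $K$-step scheme satisfies*
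$$T_K(\epsilon\bar\lambda,z)\notin B(u^*,\delta)\qquad\text{for all }z\in\Omega.$$
*Each step exactly minimizes the sum of $Q$ and a strongly convex majorant of $H$. In particular, the scheme fixes every point of $S(\epsilon\bar\lambda)$.*

*Proof.* Put $P=Q(\cdot;\bar\lambda)$ and $v(z)=v(z,X)$. We may assume that $J\rho(u^*)$ has full row rank, since this holds on $\mathcal O$ by Step 3 of Theorem 3.6 (after shrinking $\mathcal O$) or by (R2). Rescale $v$ and choose a ball $B'\subset\operatorname{int}\Omega$ around $u^*$ on which $P$ is smooth, $J\rho$ has a bounded right inverse $J^+$, and $\nabla P(z')^\top v(z)\le-3$ for all $z,z'\in B'$.

For $\theta>0$ and $g\in\mathbb R^N$, let $D=\theta v(z)+J^+(z)g$. By (3.1), $\rho(z+t\theta v(z))=\rho(z)+O((t\theta)^d)$. Hence there is $C_0$ such that, whenever $\theta$ and $g$ are small, $[z,z+3D]\subset B'$ and $t\in[0,3]$,
$$\|\rho(z+tD)-\rho(z)-tg\|\le C_0t(\theta^d+\theta\|g\|+\|g\|^2),\tag{5.1}$$
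$$\frac{\mathrm d}{\mathrm dt}P(z+tD)\le-3\theta+C_0\|g\|.\tag{5.2}$$
Fix $\beta>0$ with $C_0\beta^d\le1/12$. We define a step from each $z\in B(u^*,2\delta)$ according to the size of $\omega=\|\rho(z)\|$. All segments below lie in $B'$ when $\delta$ and $\epsilon_0$ are small.

*Case 1: $\omega<\epsilon^2$.* Take $\theta=\epsilon^{3/2}$ and any $g$ with $\|g\|=3\epsilon^2$. For small $\epsilon$, the right side of (5.1) is at most $t\epsilon^2$, and that of (5.2) is at most $-2\theta$. Thus
$$H(z+tD)\le(\omega+4t\epsilon^2)^2\le H(z)+24t\epsilon^4,\qquad t\in[0,1].$$
Lemma 2.2 applies with $\Delta=24\epsilon^4\le\epsilon\theta$. The new point satisfies $\|\rho(z+D)\|\ge\epsilon^2$.

*Case 2: $\omega\ge\epsilon^2$.* Take $\theta=\beta\omega^{1/d}$ and $g=-\rho(z)$. Since $d\ge2$ and $\omega=O(\delta)$, we can choose $\delta$, independently of $\epsilon$, so that $C_0(\theta+\omega)\le1/12$ and $C_0\omega\le\theta$. Then
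$$\|\rho(z+tD)-(1-t)\rho(z)\|\le\frac{t\omega}6,\qquad\frac{\mathrm d}{\mathrm dt}P(z+tD)\le-2\theta.$$
So $H(z+tD)\le\omega^2$ for $t\le1$, and $H(z+3D)\ge9\omega^2/4$.

Put $\Delta=\min\{\omega^2,\epsilon\theta\}$, and let $\tau\in(1,3)$ be the first time at which $H(z+\tau D)=\omega^2+\Delta$. Then $H(z+tD)\le\omega^2+t\Delta$ on $[0,\tau]$, so Lemma 2.2 applies to $\tau D$ and $\tau\Delta$. The new point $z^+=z+\tau D$ satisfies
$$H(z^+)=H(z)+\min\{H(z),\beta\epsilon H(z)^{1/(2d)}\},\qquad P(z^+)\le P(z)-2\beta H(z)^{1/(2d)}.\tag{5.3}$$

Repeat these steps until the iterate leaves $B(u^*,2\delta)$. After at most one step, $H\ge\epsilon^4$, and from then on $H$ increases. By (5.3), at most $2+\eta^{1-1/(2d)}/(\beta\epsilon)$ steps start with $H\in[\eta,2\eta)$. Summing over $\eta=\epsilon/2,\epsilon/4,\dots$ down to order $\epsilon^4$ shows that
$$O\big(\log(1/\epsilon)+\epsilon^{-1/(2d)}\big)=O(\epsilon^{-1/(2d)})$$
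steps start with $H<\epsilon$. Each later step decreases $P$ by at least $2\beta\epsilon^{1/(2d)}$, and $P$ is bounded on $\Omega$. The iterate therefore leaves $B(u^*,2\delta)$ within $C\epsilon^{-1/(2d)}$ steps.

Once the iterate is outside this ball, or if it starts outside, use (1.3) for all remaining steps. By Lemma 2.1(ii), a sufficiently large $\gamma$ keeps the remaining displacement below $\delta$.

Finally, a point of $S(\epsilon\bar\lambda)$ minimizes every majorant touching $\Psi$ there. By strong convexity, it is fixed. ∎

For $\lambda=\epsilon\bar\lambda$, Theorem 5.1 shows that (4.1) fails on $\mathcal O$ for every exponent larger than $1/(2d)$.

## 6. Conclusion.

Under Assumption 1.1, the ratio of parameters to training samples limits how far convex majorization can be improved. Any scheme needs at least of order $\|\lambda\|^{-1/(2\lceil q/N\rceil)}$ steps to exclude a neighborhood of a generic interpolating network, and this order suffices on an open set of instances at every depth. For two-layer networks, no choice of a fixed number of convex majorants makes the feasibility hypothesis in [5, Theorem 2.2] unnecessary.

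The constants depend on the instance, and we have not estimated them. The matching construction is local and uses nonsmooth majorants; it does not make (1.4) globally exact. Whether the exponent is attained for almost all data when $d\ge3$ remains open.

## 7. APPENDIX.

The first lemma concerns the leading forms (3.3).

LEMMA 7.1. *Let $\beta_1,\dots,\beta_e\in\mathbb C\setminus\{0\}$ and*
$$Z=\Big\{\zeta\in\mathbb C^e:\sum_k\beta_k\zeta_k^{m+1}=0,\ m=1,\dots,j\Big\}.$$

*(i) We have $\operatorname{codim}Z\ge\min\{j,\lceil e/2\rceil\}$.*

*(ii) If no nonempty subsum of the $\beta_k$ vanishes, the Jacobian of these equations has rank $j$ on $Z\setminus\{0\}$.*

*Proof.* Given $\zeta\in Z$, group its nonzero coordinates into blocks of equal value. Give each block the sum of its $\beta_k$ as weight, and let $g$ be the number of blocks of nonzero weight. The Vandermonde determinant excludes $1\le g\le j$. If $g>j$, it shows that the Jacobian $((m+1)\beta_k\zeta_k^m)_{m,k}$ has rank $j$, so $Z$ has codimension $j$ near $\zeta$. If $g=0$, every block has at least two elements, so $\zeta$ lies in one of finitely many subspaces of dimension at most $\lfloor e/2\rfloor$. This proves (i). Under the hypothesis of (ii), $g=0$ occurs only at $\zeta=0$. ∎

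To return from the algebraic model to the network, we use the following case of Ax's theorem [1, Theorem 3]. *If real analytic functions $\pi_1,\dots,\pi_h$ on an open box are linearly independent over $\mathbb Q$ modulo constants, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(\pi_1,\dots,\pi_h,e^{\pi_1},\dots,e^{\pi_h})\ge h+\operatorname{rank}J\pi,$$
*where the rank is the generic rank.*

In the next lemma $N$ is arbitrary, and the *lift* of $(u,v,X)$ is $(u,v,\xi(u,X^1),\dots,\xi(u,X^N))$.

LEMMA 7.2. *(i) Let $\mathcal N$ be an analytic graph over an open box in $(u,v,X)$-space. Suppose that the $N(r-n)$ hidden pre-activations $p_k^\ell(u,X^i)$ are linearly independent over $\mathbb Q$ modulo constants on $\mathcal N$. Then the Zariski closure of the lift of $\mathcal N$ has dimension at least $\dim\mathcal N+N(r-n)$.*

*(ii) If a linear combination $g(u,x)$ of hidden pre-activations with constant coefficients is independent of $x$ for all $u$, then its coefficients vanish.*

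*(iii) A nonzero polynomial in $(u,\xi_1,\dots,\xi_N)$ does not vanish identically after substituting $\xi_i=\xi(u,X^i)$.*

*Proof.* (i) The dimension in question is the transcendence degree of the field generated by the coordinates of the lift. This field contains each $p_k^\ell$ and $e^{p_k^\ell}=y_k^\ell/(1-y_k^\ell)$. Apply Ax's theorem to the pre-activations. Then adjoin free coordinates of $\mathcal N$, one at a time, until the Jacobian rank reaches $\dim\mathcal N$. A coordinate that raises the rank also raises the transcendence degree, since an algebraic dependence would place its differential in the span of the preceding ones.

(ii) Otherwise, let $\ell$ be the highest layer in which some $p_k^\ell$ has a nonzero coefficient. Differentiating $g$ with respect to $(W_\ell)_{k1}$ shows that $y_1^{\ell-1}$ is independent of $x$. This is false when all weights are positive.

(iii) By (ii), the hypothesis of (i) holds when $\mathcal N$ is the whole space. Its lift is therefore Zariski dense in $\mathbb C^{2q+Nr}$. ∎
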